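# Removable Online Knapsack up to Half an Item

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the online unweighted knapsack problem, greedy packing falls short of the optimum by at most the size of the largest item. We ask what fraction of that item must be lost when packed items can be removed. For randomized algorithms against an oblivious adversary, the worst case expected loss is exactly one half. One random bit achieves it, without any information on the sizes. Deterministic algorithms, and randomized algorithms with a bounded number of removals, lose a whole item. Consequently, the best randomized competitive ratio for items of size at most $u$ is $1-u/2+O(u^2)$, against $1-u+O(u^2)$ deterministically. We also consider instances whose smallest item is at least $\lambda$ times as large as the largest. The optimal loss is $1/2$ for every $\lambda<1/2$, is strictly smaller for every $\lambda>1/2$, and tends to $1/e$ as $\lambda$ tends to 1 from below. For a random choice among $d\ge 2$ deterministic algorithms, this limit is $(1-1/d)^{d-1}$.

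**Keywords:** Online algorithms · Knapsack · Randomization · Competitive analysis.

## 1 Introduction

In the online unweighted knapsack problem, items are disclosed one by one, and a knapsack of capacity 1 has to be filled as much as possible. Iwama and Taketomi [9] allowed packed items to be removed, and proved that the best deterministic competitive ratio is then $(\sqrt5-1)/2$. Gourvès and Pagourtzis [7] showed that better ratios are possible when the sizes are bounded by a sufficiently small $u$, and that the ratio tends to 1 as $u$ tends to 0.

Their bounds have a curious consequence. Without removal, the best deterministic ratio is $1-u$, and it is reached by packing whatever fits. With removal, both the lower and the upper bound of [7] have the form $1-u+O(u^2)$. Thus, when items are small, the right to remove them is worth nothing at first order: one item is lost either way.

Is the loss of a whole item inherent in the problem? If not, what fraction of an item must be lost? We show that the answer is one half, and that reaching it requires both randomization and removal.

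**Setting and contribution.** Every item $o$ has a size $|o|\in(0,1]$. A set $S$ has value $v(S)=\sum_{o\in S}|o|$. It is *feasible* if $v(S)\le1$, and its *gap* is $1-v(S)$. We write $S+o$ and $S-o$ for $S\cup\{o\}$ and $S\setminus\{o\}$. When $o$ arrives, an algorithm replaces its current set $S$ by a feasible subset of $S+o$. It does not know how many items will come. For an instance $I$, let $\mathrm{OPT}(I)$ be the largest value of a feasible set, and let $m=m(I)$ be the largest size of an item.

A randomized algorithm is a distribution over deterministic algorithms, and the instance is fixed before the draw. It is a *$d$-mixture* if the distribution is supported on at most $d$ algorithms. Let $S$ be its final set. The algorithm is $\rho$-competitive on a class of instances if $\mathbb E[v(S)]\ge\rho\cdot\mathrm{OPT}(I)$ throughout the class. It has *loss* at most $c$ on the class if
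$$\mathrm{OPT}(I)-\mathbb E[v(S)]\le c\cdot m(I)$$
throughout the class. We call the left-hand side the *regret* on $I$. Greedy packing has loss at most 1.

An instance is *$\lambda$-balanced* if all its sizes lie in $[\lambda m,m]$. Every instance is 0-balanced. Let $c(\lambda)$ and $c_d(\lambda)$ be the infimum of the loss on $\lambda$-balanced instances, over randomized algorithms and over $d$-mixtures, respectively. Table 1 lists the values that we determine.

| Algorithms | $0\le\lambda<1/2$ | limit as $\lambda\uparrow1$ |
|---|---|---|
| Deterministic | $1$ | $1$ |
| Randomized, with a bounded number of removals | $1$ | $1$ |
| $d$-mixtures, $d\ge2$ | $1/2$ | $(1-1/d)^{d-1}$ |
| Randomized | $1/2$ | $1/e$ |

**Table 1.** The optimal loss, as a fraction of the largest item.

Section 2 treats arbitrary instances. It also shows that the best randomized competitive ratio $\rho_R(u)$ for sizes at most $u\in(0,1]$ satisfies
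$$1-\frac u2\;\le\;\rho_R(u)\;\le\;1-\frac{u}{2+5u}.\tag{1}$$
The two sides differ by at most $5u^2/4$. Section 3 treats balanced instances, and shows in particular that $c(\lambda)<1/2$ for every $\lambda>1/2$. Our algorithms are given neither $u$ nor $m$, whereas our impossibility results hold even if $m$ is announced in advance.

**Related work.** The closest articles are [7] and its sequel by Fotakis et al. [5]. Both deal with deterministic algorithms, and [7] mentions randomization with bounded sizes as a possible extension. The sequel gives algorithms that adapt to an unknown $u$, with approximately the ratios of [7]. It also allows *recourse*, i.e., the recovery of discarded items, and obtains the ratio $\frac{k+1}{k+2}$ for $u\le1/k$ and $k\ge3$ with $\lfloor k/2\rfloor$ recourse operations. For the same sizes, (1) gives the larger expected ratio $\frac{2k-1}{2k}$ with one random bit and no recourse. Babaioff et al. [1] used a size bound in the weighted problem. Their deterministic ratio tends to $1-2u$ as removals become free.

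For unrestricted sizes, Han et al. [8] gave a $7/10$-competitive algorithm with one random bit, and an upper bound of $4/5$. Gehnen et al. [6] lowered the latter to roughly $1/1.27$. The guarantee in (1) exceeds $7/10$ whenever $u<3/5$. Without removal, the best randomized ratio is $1/2$ [3, 8]. See also [4] for related models. To our knowledge, the optimal randomized loss per largest item has not been determined before.

We borrow several ideas. A bit that chooses between keeping small items and keeping large ones appears in the advice algorithms of Böckenhauer et al. [2], and the recourse algorithm of [5] keeps items of both extremes in one knapsack. Those algorithms rely on fixed size classes, which we replace by a minimal infeasible set. The geometric distribution of thresholds in Theorem 2 follows the familiar treatment of rent-or-buy problems [10]. Each of our hard instances builds on an earlier one, which is credited where it is used.

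## 2 Arbitrary relative item size

We first describe a parametric algorithm and show that it loses at most half an item (Section 2.1). We then show that this cannot be improved (Section 2.2).

### 2.1 Upper bounds on the loss

Items are compared by size, with ties broken by arrival time. Algorithm 1 packs everything until the *first overflow*, i.e., the first round in which the new item does not fit. It then selects, by some fixed rule, an inclusion-wise minimal infeasible set $B$ among the disclosed items. Let $k+1\ge2$ be the cardinality of this set, and let $Z$ consist of the other items. Later items join either $B$ or $Z$, while $k$ stays fixed. At any moment, we write
$$L=Z\cup\{\text{the $k$ smallest items of }B\},\qquad H=Z\cup\{\text{the $k$ largest items of }B\}.$$
The parameter $\theta$ tells how far the algorithm may lag behind $H$ in order to keep small items.

**Algorithm 1** (parameter $\theta\in[0,1]$)

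```
 1: S ← ∅, B ← ∅, Z ← ∅
 2: while a new item o arrives do
 3:    if B = ∅ and S+o is feasible then
 4:       S ← S+o
 5:    else if B ≠ ∅ and H+o is feasible then
 6:       S ← S+o, Z ← Z+o
 7:    else
 8:       if B = ∅ then   {first overflow}
 9:          B ← a minimal infeasible subset of S+o
10:          Z ← (S+o) \ B, k ← |B|−1, μ ← the largest size in B
11:       else
12:          B ← B+o
13:       end if
14:       if H is feasible and the k+1 smallest items of B are infeasible then
15:          Let a and b be the smallest and the largest item of (S\Z)+o
16:          if v(H) − v(S+o−b) ≤ θμ then S ← S+o−b else S ← S+o−a
17:       else
18:          Let a be the smallest item of S\Z
19:          S ← a most valuable feasible set among S, (S\Z)+o, (S\Z)+o−a
20:          Halt   {all later items are rejected}
21:       end if
22:    end if
23: end while
```

The objects $B,Z,L,H,k,\mu$, and the round in which the algorithm halts (if it does), do not depend on $\theta$. Note also that $\mu\le m$.

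The item $o$ that causes the first overflow belongs to the set $B$ of line 9, because $S$ is feasible. By the *initial state* we mean the situation just before this round, with $Z,k,\mu$ as in line 10 and with $B-o$ in the role of $B$. In this state, $S=L=H$. A *regular state* is the situation at the end of the first overflow round or of a later round, provided that the algorithm has not halted. Both conditions of line 14 hold in every regular state, since line 6 preserves them.

**Lemma 1.** *The following properties hold in the initial state and in every regular state.*

(i) *$S$ consists of $Z$ and $k$ items of $B$, so $v(L)\le v(S)\le v(H)\le1$. Moreover, $H$ is optimal for the items disclosed so far.*

(ii) *$1-v(L\setminus Z)<\mu$.*

(iii) *$v(H)-v(S)\le\theta\mu$.*

(iv) *If $v(H)-v(L)\le\theta\mu$, then $S=L$.*

*Proof.* In the initial state, (ii) holds because $(L\setminus Z)+o$ is infeasible and $|o|\le\mu$. The other properties are immediate. We continue by induction on the rounds.

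Lines 6 and 16 preserve the form of $S$ described in (i). In a regular state, $H$ is feasible and no feasible set has $k+1$ items of $B$. Thus $H$ is optimal, which proves (i).

The $k+1$ smallest items of $B$ are infeasible, so $1-v(L\setminus Z)$ is less than the size of the $(k+1)$-th smallest item of $B$. This size is at most $\mu$, because $B$ still contains the $k+1$ items chosen at line 9. This proves (ii).

Line 6 affects neither (iii) nor (iv), so consider line 16. If its test succeeds, then (iii) holds. Otherwise, let $z_S\le z_H$ be the smallest sizes in $S\setminus Z$ and $H\setminus Z$ before the round. Then $v(S)$ increases by $\max(0,|o|-z_S)$, while $v(H)$ increases by $\max(0,|o|-z_H)$. Hence (iii) is preserved.

Finally, $v(H)-v(L)$ never decreases. If it is at most $\theta\mu$ after the round, then $S=L$ held before the round. Thus $S+o-b$ is the new $L$, and the test of line 16 succeeds. This proves (iv). □

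In particular, $S$ is always feasible. In the states covered by Lemma 1, we have $v(S)=v(H)$ when $\theta=0$. We have $S=L$ when $\theta=1$, because $v(H)-v(L)<\mu$ by (i) and (ii).

Suppose now that the algorithm halts on an item $o$ of size $y$. Whenever we discuss this round, $S,L,H,B,Z$ refer to the preceding state, which is initial or regular. We put
$$g=1-v(H),\qquad G=1-v(L),\qquad \Gamma=1-v(L\setminus Z),$$
so that $0\le g\le G\le\Gamma<\mu$. Let $z$ be the smallest size in $H\setminus Z$.

**Lemma 2.** *In the halting round, at least one of the following holds:*
$$\text{(A)}\quad g<y\le\Gamma,\qquad\qquad\text{(B)}\quad y-z>g.$$

*Proof.* We have $y>g$ because the tests of lines 3 and 5 failed. Suppose that the $k+1$ smallest items of $B+o$ are feasible. They must include $o$, since $B$ has no feasible subset of $k+1$ items. Hence they form the set $(L\setminus Z)+o$, and (A) holds. Otherwise, the test of line 14 failed because the updated $H$ is infeasible. Then $o$ has replaced an item of size $z$ in $H$, and (B) holds. □

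**Theorem 1.** *If $\theta$ is uniform on $\{0,1\}$, then Algorithm 1 satisfies $\mathbb E[v(S)]\ge(1-m/2)\,\mathrm{OPT}(I)$ on every instance $I$. In particular, its loss is at most $1/2$.*

*Proof.* If no overflow occurs, then both executions are optimal. If an overflow occurs but the algorithm never halts, then Lemma 1 applies at the end. The execution with $\theta=0$ is optimal, and the other one has value $v(L)>1-\mu\ge(1-m)\mathrm{OPT}(I)$. The claim follows by averaging.

Suppose that the algorithm halts. Since $\mathrm{OPT}(I)\le1$, it is enough to show that the two final gaps sum to less than $m$. The final gap for $\theta=0$ is at most $g$. Let $x$ be the final gap for $\theta=1$. That execution enters the halting round with $S=L$. Let $a$ be the smallest item of $L\setminus Z$, and note that $|a|\le z$.

*Case 1: (A) holds.* The set $(L\setminus Z)+o$ is feasible, so $x\le\Gamma-y<\mu-g$.

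*Case 2: (B) holds and $y-|a|\le\Gamma$.* The set $(L\setminus Z)+o-a$ is feasible, so
$$x\le\Gamma-(y-|a|)\le\Gamma-(y-z)<\mu-g.$$

*Case 3: (B) holds and $y-|a|>\Gamma$.* The set $(L\setminus Z)+o-a$ is infeasible. This cannot happen at the first overflow, where it is a proper subset of a minimal infeasible set. The preceding state is therefore regular, and $B$ has at least $k+1$ items. Its smallest item $a$ lies outside $H$. The set $H+a$ contains $k+1$ items of $B$, so it is infeasible, and $g<|a|$. We obtain
$$x+g\le G+g<\Gamma+|a|<y.$$

Since $\mu\le m$ and $y\le m$, we have $x+g<m$ in all cases. □

### 2.2 Lower bounds on the loss

The first family starts from the two item sizes used in [5, Lemma 2] against deterministic algorithms with recourse. We perturb the smaller items and add a closing item. The result is that a deterministic algorithm can come close to filling the knapsack on at most one instance of the family.

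**Instance 1.** *Fix an integer $N\ge1$ and measure sizes in units of $1/(2N+1)$, so that the capacity is $2N+1$. Take $0<\epsilon<1/N$ and $0<\epsilon_1<\dots<\epsilon_{2N+1}<\epsilon/2$. For $j\in\{0,\dots,N\}$, the instance $I_j$ discloses, in this order:*

- *$N$ "doubles" of size $2+\epsilon$;*
- *the "singles" $s_1,\dots,s_{2j+1}$, where $|s_i|=1+\epsilon_i$;*
- *a closing item of size $1-e_j$, where $e_j=(N-j)\epsilon+\sum_{i=1}^{2j}\epsilon_i$.*

**Proposition 1.** *Every randomized algorithm has regret at least $\frac{N}{N+1}(1-N\epsilon)$ units on some $I_j$ of Instance 1.*

*Proof.* Observe that $N\epsilon=e_0>e_1>\dots>e_N>0$. In $I_j$, the capacity is filled exactly by $N-j$ doubles, the singles $s_1,\dots,s_{2j}$, and the closing item.

Give every double the *nominal size* 2, and every other item the nominal size 1. A set of nominal size at most $2N$ has value at most $2N+N\epsilon$. A set of nominal size at least $2N+2$ has value at least $2N+2-N\epsilon$, so it is infeasible. Say that a deterministic algorithm *succeeds* on $I_j$ if its final set has nominal size $2N+1$. If it does not succeed, then its regret is at least $1-N\epsilon$.

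A feasible set of nominal size $2N+1$ must contain the closing item, since every other item exceeds its nominal size. The rest of the set consists of $N-i$ doubles and $2i$ singles, for some $i\le j$. These items exceed their nominal size by at least $e_i$ in total, with equality only if the singles are $s_1,\dots,s_{2i}$. Feasibility requires this excess to be at most $e_j$. Hence $i=j$, and the singles are $s_1,\dots,s_{2j}$.

Suppose that a deterministic algorithm succeeds on $I_j$. Just before the closing item arrives, it holds $N-j$ doubles and $s_1,\dots,s_{2j}$. It cannot also hold $s_{2j+1}$, because that would give nominal size $2N+1$ without the closing item. Thus $s_{2j+1}$ has been discarded. For every $j'>j$, the instance $I_{j'}$ agrees with $I_j$ up to this point, and success on $I_{j'}$ requires $s_{2j+1}$.

Therefore, a deterministic algorithm succeeds on at most one of the $N+1$ instances. For a randomized algorithm, the success probability on some $I_j$ is at most $1/(N+1)$, and the claim follows. □

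**Corollary 1.** *For all $0\le\lambda<1/2$ and $d\ge2$, we have $c(\lambda)=c_d(\lambda)=1/2$. Moreover, (1) holds for all $u\in(0,1]$.*

*Proof.* Theorem 1 provides the algorithmic bounds. The sizes in Instance 1 lie between $1-N\epsilon$ and $2+\epsilon$ units, so the instances are $\lambda$-balanced when $\epsilon$ is small enough. Letting $\epsilon\to0$ gives $c(\lambda)\ge\frac{N}{2(N+1)}$ for every $N$. Hence $c(\lambda)\ge1/2$.

For (1), take $N=\lfloor 1/u+1/2\rfloor$. Then $2/(2N+1)<u$, so all sizes are at most $u$ when $\epsilon$ is small enough. Since the optimum fills the knapsack, we get
$$1-\rho_R(u)\ge\frac{N}{(N+1)(2N+1)}\ge\frac1{2N+4}\ge\frac{u}{2+5u}.\qquad\square$$

Next we show that randomization does not reduce the loss when the number of removals is bounded. For $n=2$, the following family is the known one for randomized algorithms without removal [8].

**Instance 2.** *Fix integers $n\ge2$ and $M\ge1$, take $0<\epsilon<1/n$, and measure sizes in units of $1/n$. For $j\in\{1,\dots,M\}$, the instance $I_j$ discloses $n-2$ items of size 1, then items $q_1,\dots,q_j$ with $|q_i|=1+\epsilon/i$, and finally an item of size $1-\epsilon/j$.*

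**Proposition 2.** *Let $r\ge0$ be an integer, and consider a randomized algorithm that never removes more than $r$ previously packed items in total. Its loss on $\lambda$-balanced instances is at least 1 for every $\lambda<1$. Its competitive ratio for sizes at most $u$ is at most $1/(1+u)$.*

*Proof.* The only feasible set of at least $n$ items in $I_j$ consists of the $n-2$ initial items, $q_j$, and the last item. It fills the knapsack. Every other feasible set has value at most $(n-1)(1+\epsilon)$. Thus the regret is at least $1-n\epsilon$ units unless $q_j$ is packed.

A deterministic algorithm with at most $r$ removals packs at most $n+r$ of the items $q_1,\dots,q_M$ when it runs on $I_M$. Its decision on $q_j$ is the same in $I_j$ and in $I_M$. By averaging over $j$, the randomized algorithm has regret at least $(1-\frac{n+r}{M})(1-n\epsilon)$ units on some $I_j$.

All sizes lie between $1-\epsilon$ and $1+\epsilon$ units. Letting $M\to\infty$ and $\epsilon\to0$ proves the first claim. For the second, take $n=\lfloor1/u\rfloor+1$. Then $1/n<u$, and the ratio is at most $1-1/n\le1/(1+u)$. □

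## 3 Lower bounded relative item size

Instance 1 relies on two singles being smaller than one double. This is impossible in a $\lambda$-balanced instance with $\lambda>1/2$, and we show that the optimal loss then drops below one half. Let $\beta_1=1$, and let $\beta_d=(1-1/d)^{d-1}$ for $d\ge2$. Thus $\beta_2=1/2$, $\beta_3=4/9$, and $\beta_d\to1/e$. We prove that, for all $0\le\lambda<1$ and $d\ge1$,
$$\beta_d\le c_d(\lambda)\le\beta_d+1-\lambda\qquad\text{and}\qquad\frac1e\le c(\lambda)\le\frac1e+1-\lambda.\tag{2}$$
The case $\lambda=1$ is trivial, since greedy packing is optimal for identical items.

### 3.1 Upper bounds on the loss

We keep Algorithm 1 and change only the distribution of $\theta$. Put $\delta=1-\lambda$. In a $\lambda$-balanced instance, any two sizes differ by at most $\delta m$.

If the algorithm never halts, then its regret is at most $\mathbb E[\theta]\,m$ by Lemma 1. If it halts, let $x(\theta)$ be its final gap divided by $m$. The regret is then at most $\mathbb E[x(\theta)]\,m$. With the notation of Lemma 2, put
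$$t=(G-g)/\mu\in[0,1)\qquad\text{and}\qquad\gamma=g/m.$$

**Lemma 3.** *Suppose that Algorithm 1 halts on a $\lambda$-balanced instance.*

(a) *If $Z\ne\emptyset$, then $x(\theta)\le\delta$.*

(b) *If $Z=\emptyset$ and (A) holds, then $x(\theta)\le1-t+\theta$ for $\theta<t$, and $x(\theta)\le\min(t,\delta)$ for $\theta\ge t$.*

(c) *If $Z=\emptyset$ and (B) holds, then $\gamma\le\delta$, and both $x(\theta)\le\gamma+\theta$ and $x(\theta)\le\max\{\delta,\min(\theta,1-\gamma)\}$ hold.*

*Proof.* Let $w$ be the gap of $S$ before the halting round. The final gap is at most $w$. Lemma 1 gives $w\le G<\mu$ and $w\le g+\theta\mu$.

(a) We have $G=\Gamma-v(Z)<m-\lambda m=\delta m$.

(b) Since $g=G-t\mu<(1-t)\mu$, we have $w\le(1-t+\theta)m$. If $\theta\ge t$, then $S=L$ by Lemma 1(iv), and $L+o$ is feasible with gap $G-y$. This gap is less than $t\mu$ because $y>g$. It is less than $\delta m$ because $G<m$ and $y\ge\lambda m$.

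(c) We have $g<y-z\le\delta m$ and $w\le(\gamma+\theta)m$. For the last bound, let $a$ be the smallest item of $S$ and put $\Delta=y-|a|$. Since $|a|\le z$, we have $g<\Delta\le\delta m$. If $\Delta>w$, then $w<\delta m$. Otherwise, $S+o-a$ is feasible, and its gap is $w-\Delta<w-g\le\min(\theta m,m-g)$. □

**Theorem 2.** *For every $d\ge2$, there is a distribution of $\theta$ on $d$ values under which Algorithm 1 has loss at most $\beta_d+1-\lambda$ on $\lambda$-balanced instances, simultaneously for all $\lambda\in[0,1]$.*

*Proof.* Let $\theta$ take the values $\theta_i=i/(d-1)$, for $0\le i\le d-1$, with
$$F_i:=\Pr[\theta\le\theta_i]=\beta_d\Big(\frac d{d-1}\Big)^i.$$
This defines a distribution because $F_{d-1}=1$. Since $F_{j+1}-F_j=F_j/(d-1)$, we have, for every $i$,
$$\mathbb E\big[(1-\theta_i+\theta)\,\mathbf 1_{\theta\le\theta_i}\big]=F_i-\frac1{d-1}\sum_{j<i}F_j=\beta_d.\tag{3}$$
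Taking $i=d-1$ gives $\mathbb E[\theta]=\beta_d$, which settles the case where the algorithm never halts.

In cases (a) and (c) of Lemma 3, we have $x(\theta)\le\delta+\theta$, so $\mathbb E[x(\theta)]\le\delta+\beta_d$. In case (b), the values $\theta\ge t$ contribute at most $\delta$ to $\mathbb E[x(\theta)]$. If there are values below $t$, let $\theta_i$ be the largest one. These values satisfy $x(\theta)\le1-\theta_i+\theta$, so they contribute at most $\beta_d$ by (3). □

Theorem 2 is useful when $\lambda$ is close to 1. Another distribution beats one half for every $\lambda>1/2$.

**Theorem 3.** *For every $\lambda\in(1/2,1]$, we have $c(\lambda)\le c_3(\lambda)\le\frac12-\frac16\big(\lambda-\frac12\big)^2$.*

*Proof.* Put $\xi=\lambda-\frac12=\frac12-\delta$ and $\eta=\xi/6$. Let $\theta$ equal $0$, $\frac12$ and $1$ with probabilities $\frac12-\eta$, $3\eta$ and $\frac12-2\eta$, respectively. The claimed bound is $\frac12-\eta\xi$. It is at least $\frac12-\frac\eta2$, because $\xi\le\frac12$.

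If the algorithm never halts, we use $\mathbb E[\theta]=\frac12-\frac\eta2$. Otherwise, we follow the cases of Lemma 3. In case (a), we have $x(\theta)\le\frac12-\xi$.

In case (b) with $t=0$, we have $x(\theta)=0$. If $0<t\le\frac12$, then
$$\mathbb E[x(\theta)]\le\big(\tfrac12-\eta\big)(1-t)+\big(\tfrac12+\eta\big)\min(t,\delta).$$
The right-hand side is largest at $t=\delta$, where it equals $\frac12-2\eta\xi$. If $t>\frac12$, then $x(0)\le\frac12$, $x(\frac12)\le1$ and $x(1)\le\delta$. Hence
$$\mathbb E[x(\theta)]\le\tfrac12\big(\tfrac12-\eta\big)+3\eta+\tfrac\delta2=\tfrac12-\tfrac\eta2.$$

In case (c), we have $\gamma\le\delta<\frac12$. Thus $x(0)\le\gamma$, $x(\frac12)\le\frac12$ and $x(1)\le1-\gamma$. We get
$$\mathbb E[x(\theta)]\le\big(\tfrac12-\eta\big)\gamma+\tfrac{3\eta}2+\big(\tfrac12-2\eta\big)(1-\gamma)=\tfrac12-\eta\big(\tfrac12-\gamma\big)\le\tfrac12-\eta\xi.\qquad\square$$

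### 3.2 Lower bounds on the loss

The last family is a non-adaptive variant of [7, Instance 3], and it uses only two sizes.

**Instance 3.** *Fix an integer $n\ge2$ and measure sizes in units of $\frac1{n(n+1)}$. A small item has size $n$, and a large item has size $n+1$. For $1\le j<n$, the instance $I_j$ discloses $n$ small items, then $j$ large items, and then one more small item. The instance $I_n$ discloses $n$ small items followed by $n$ large items.*

**Proposition 3.** *Every randomized algorithm has regret at least $(n-1)/e$ units on some $I_j$ of Instance 3. For a $d$-mixture with $d\ge1$, this bound can be raised to $\beta_d(n-1)$.*

*Proof.* The optimum of every $I_j$ fills the capacity $n(n+1)$. A feasible set with more than $n$ items consists of $n+1$ small items. Any other feasible set has value at most $n^2+h$, where $h$ is its number of large items.

Run a deterministic algorithm on $I_n$. Let $\tau$ be the least $j\in\{1,\dots,n\}$ such that, after the $j$-th large item, the algorithm does not hold all $n$ small items. Put $\tau=n+1$ if there is no such $j$. The first $\tau-1$ large items are rejected, since none of them fits with $n$ small items.

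On $I_j$ with $\tau\le j<n$, the algorithm ends with at most $n$ items, of which at most $j-\tau+1$ are large. Its regret is therefore at least $(n-1)-(j-\tau)$. Similarly, its regret on $I_n$ is at least $\tau-1$.

Now consider a randomized algorithm whose largest regret on these instances is $\Lambda$. Put $F_j=\Pr[\tau\le j]$ and $W_j=\Lambda+\sum_{1\le i<j}F_i$, so that $W_1=\Lambda$. We have
$$\mathbb E[\max(0,j-\tau)]=\sum_{1\le i<j}F_i\qquad\text{and}\qquad\mathbb E[\tau-1]\ge\sum_{1\le i<n}(1-F_i).$$
Taking expectations in the two regret bounds thus gives
$$(n-1)F_j\le W_j\quad(1\le j<n),\qquad\qquad n-1\le W_n.\tag{4}$$

Let $b$ be the least $j<n$ with $F_j=1$, or $b=n$ if there is none. By (4), we have $W_b\ge n-1$. Split $\{1,\dots,b-1\}$ into maximal intervals on which $F$ is constant. For an interval that starts at $i$ and has length $l$, (4) yields
$$W_{i+l}=W_i+lF_i\le\Big(1+\frac l{n-1}\Big)W_i.$$
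An interval on which $F=0$ leaves $W$ unchanged. Let $l_1,\dots,l_p$ be the lengths of the other intervals. They sum to at most $n-1$, so
$$n-1\le W_b\le\Lambda\prod_{s=1}^p\Big(1+\frac{l_s}{n-1}\Big)\le e\Lambda.$$

For a $d$-mixture, $\tau$ takes at most $d$ values. Hence $F$ takes at most $d-1$ values in $(0,1)$, and $p\le d-1$. If $d=1$, then the product is empty and $\Lambda\ge n-1$. If $d\ge2$, then the inequality of arithmetic and geometric means bounds the product by $(1+\frac1{d-1})^{d-1}=1/\beta_d$. □

These instances are $\frac n{n+1}$-balanced, and their largest item measures $n+1$ units. Letting $n\to\infty$ gives the lower bounds in (2). The upper bounds follow from greedy packing for $d=1$, from Theorem 2 for $d\ge2$, and by letting $d\to\infty$ for $c(\lambda)$. Together with Section 2, this completes Table 1.

Taking $d=1$ and $n=\lceil1/u\rceil$ also recovers the deterministic ratio $1-u+O(u^2)$, which is implicit in [7].

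## 4 Conclusion and directions for future work

Removal and randomization each leave the worst case loss of online unweighted knapsack at one item. Together they reduce it to exactly half an item, and one random bit suffices. Further randomness does not reduce the loss when $\lambda<1/2$. It does when $1/2<\lambda<1$, where $c_2(\lambda)=1/2>c_3(\lambda)$.

We have not determined $c(\lambda)$ on $[1/2,1)$. In particular, we do not know whether it jumps at $\lambda=1/2$. The second order term of $\rho_R(u)$ is also open. Finally, the same question can be asked for several knapsacks, or for weighted items with the loss measured in units of the largest weight.
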